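# General Purpose Inquiry via Dense Rankings

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A scientist ranks the possibilities in advance, strikes out those that the data refute, and believes the best that remain. This picture is shared by identification by enumeration [6], by much of the theory of belief revision [1, 7, 16], and, with weights in place of ranks, by Bayesian conditioning. How complicated must the ranking be if the scientist is to find the truth?

It depends on how many questions the ranking has to serve. Martin and Osherson [14] separate clever scientists from lucky ones by asking whether their strategy is *general purpose*, and they ask what such a strategy would look like. They answer with an example, a scheme of theory revision designed to settle every solvable first-order question about the models of a background theory. An example does not reveal which of its features are needed. Here we determine the order structure that every ranked scientist with such competence must have.

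Throughout, the data are all the true atomic and negated atomic formulas, including identities, in an order chosen by Nature. Any one solvable first-order question can then be settled with natural numbers as ranks. Now let the vocabulary be a finite set of predicates, not all unary, and ask just that the scientist come to accept each true universal sentence. The main theorem says that **his ranks must contain a copy of the rational numbers**. Conversely, for each background theory there is one ranking by rationals that efficiently settles all the solvable first-order questions.

So no enumeration of possibilities, of any ordinal length, and no ordinal ranking function can learn the universal laws of a single binary relation. Neither can a well-founded partial order. The hypothesis on the vocabulary is exact, since ordinals suffice for finitely many unary predicates.

Probability meets a similar obstacle. No scientist who conditions a real-valued probability on the content of the data can reliably discover whether there are exactly two individuals. Infinitesimal probabilities help. But to learn the universal laws in the vocabularies of the main theorem, their orders of magnitude must again contain the rationals.

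We also answer a question left open in [14, footnotes 9 and 10]. One definite maxichoice revision function, given suitable consistent starting theories, efficiently solves every problem that revision can solve at all.

The closest earlier result is due to Baltag, Gierasimczuk and Smets [2, 3]. They show that each solvable problem is solved by conditioning some plausibility order, and that the order cannot always be well founded. Their example uses a descending sequence, and depends on the absence of negative data. The obstacle found here arises with complete data, among questions each of which is trivial. Martin and Osherson [13] formulate two kinds of first-order enumerative induction and show that one has maximal competence. The enumerations excluded below are those that use one well-ordering for all the questions and believe its first surviving member. Lu [11] characterizes a different task, prediction with finitely many mistakes, by an order on finite evidence.

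Section 2 fixes the paradigm. Section 3 treats problems one at a time, and Section 4 treats them together. Probability is the topic of Section 5, and the scope of the results is discussed in Section 6. The proofs occupy Section 7.

## 2. Inquiry via ranking

### 2.1. The paradigm

We use the paradigm of [12, 14]. Fix a countable first-order vocabulary **Sym** and variables $v_0,v_1,\dots$. Identity is a logical symbol, and structures are countable. A formula is *basic* if it is atomic or negated atomic. It is *universal* if it is equivalent to one of the form $\forall\bar y\,\psi$ with $\psi$ quantifier-free. A *complete* set is a maximal consistent set of formulas. We write $Cn(X)$ for the consequences of $X$, and $MOD(X)$ for the class of structures in which some assignment satisfies $X$.

A *world* $w$ is a structure $\mathcal S$ with an assignment of the variables onto its domain. Let $Th(w)$ be the set of formulas true in $w$, and $D(w)$ the basic ones. Worlds with the same $D(w)$ are isomorphic. An *environment* for $w$, and for $\mathcal S$, is a sequence $e$ listing $D(w)$ in any order, repetitions allowed. Its first $k$ members form $e[k]$. *Data* are finite consistent sequences of basic formulas. Where order is irrelevant, we identify data with the set or conjunction of their members.

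A *problem* $\mathbf P$ is a collection of disjoint nonempty classes of structures. A *scientist* $\Psi$ is a partial map from data to classes of structures. In an environment $e$ for a member of $P\in\mathbf P$, he is *correct at $k$* if $\emptyset\ne\Psi(e[k])\subseteq P$. He *solves* $\mathbf P$ if in each such environment he is correct from some point on. The least such point is his *success point*. He solves $\mathbf P$ *efficiently* if, moreover, no scientist has a success point at least as early in all these environments and earlier in one.

If $T$ is a consistent set of sentences whose models are partitioned by the sentences $\theta_0,\dots,\theta_n$, the partition is a problem, written $(T,\{\theta_0\dots\theta_n\})$. These are the first-order questions of the introduction. We rely on their known characterization [15; 12, Ch. 3].

**(1) Fact:** If $(T,\{\theta_0\dots\theta_n\})$ is solvable, then each $\theta_i$ is equivalent in $T$ to the existential closure of a universal formula.

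The lower bounds will use only a weak form of success.

**(2) Definition:** An *acceptance rule* $Acc$ assigns a set of formulas to each finite consistent set of basic formulas. It *learns* the sentence $\theta$ if, in every environment $e$ for a model of $\theta$, we have $\theta\in Acc(e[k])$ for all large $k$.

### 2.2. Rankings

**(3) Definition:** Let $L$ be a linear order, and place $\infty$ above it. A *ranking on $L$* is a map $\rho$ from formulas to $L\cup\{\infty\}$ such that:

(a) equivalent formulas have the same rank, and unsatisfiable formulas have rank $\infty$;

(b) $\rho(\varphi\vee\psi)=\min\{\rho(\varphi),\rho(\psi)\}$.

Its acceptance rule is $Bel_\rho(\sigma)=\{\varphi\mid\rho(\sigma)<\rho(\sigma\wedge\neg\varphi)\}$.

Lower rank means greater plausibility, and $\varphi\models\psi$ implies $\rho(\psi)\le\rho(\varphi)$. If $\rho(\sigma)<\infty$, then $Bel_\rho(\sigma)$ is consistent, deductively closed, and includes $\sigma$. We identify $\rho$ with the scientist who conjectures $MOD(Bel_\rho(\sigma))$ in this case and is otherwise undefined.

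Rankings are a standard representation of revision that obeys the postulates of [1]; see [7]. When $L$ is an ordinal they are Spohn's ordinal conditional functions [16], restricted to formulas. A well-ordered list of worlds, structures or theories also gives a ranking: let $\rho(\varphi)$ be the first position compatible with $\varphi$.

### 2.3. Revision

We recall some definitions from [14]. Given a set $X$ of formulas and data $\sigma$, let $Inn(X,\sigma)$ consist of the members of $X$ that can be added, without loss of consistency, to every consistent set $A\cup\sigma$ with $A\subseteq X$. A *candidate* is a consistent set $Z$ with $Inn(X,\sigma)\cup\sigma\subseteq Z\subseteq X\cup\sigma$. A *revision function* picks a candidate $X\dotplus\sigma$ for each $X$ and $\sigma$. It is *maxichoice* if it always picks a maximal candidate, and *definite* if it always picks the first candidate in one fixed linear order on sets of formulas. The *revision-based* scientist $\lambda\sigma.\,X\dotplus\sigma$ conjectures $MOD(X\dotplus\sigma)$.

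A *priority list* is a well-ordered sequence of sets of formulas in which every singleton appears.

**(4) Fact** [14, (42) and (43)]**:** Fix a priority list. Form $X\dotplus\sigma$ by starting from $Inn(X,\sigma)\cup\sigma$ and adding, in turn, each item of the list that is included in $X\cup\sigma$ and is consistent with what has been gathered. Then $\dotplus$ is a definite maxichoice revision function.

If the list consists of singletons, $\lambda\sigma.\,X\dotplus\sigma$ is a ranking. Compare complete sets by the first member of $X$ on which they disagree, prefer the one that contains it, and rank a formula by the best complete sets containing it. The general purpose scheme proposed in [14, Theorem (21)] is of this kind.

## 3. One problem at a time

When the question is known in advance, an ordinary enumeration is enough. The following is essentially the argument for [14, Theorem (28)], recorded here for contrast.

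**(5) Proposition:** Each solvable problem of form $(T,\{\theta_0\dots\theta_n\})$ is solved by a ranking on $\omega$.

For arbitrary problems, Theorems (14) and (15) of [14] provide one maxichoice function that does the work of all revision functions. It was left open whether this function can be definite, and even whether a definite maxichoice function can be found for each problem separately. Both answers are positive.

**(6) Theorem:** There is a definite maxichoice revision function $\dotplus$ with the following property. If some revision-based scientist solves $\mathbf P$, then there is a consistent $X$ such that $\lambda\sigma.\,X\dotplus\sigma$ solves $\mathbf P$ efficiently.

On data for $\mathbf P$, the scientist in the proof believes the first surviving member of a list of worlds of length $\omega^2$. Thus no single problem within the reach of revision calls for more than a short well-ordering.

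## 4. All problems at once

### 4.1. The ranks of a general purpose scientist

Each universal sentence is easy to investigate: accept it until a counterexample appears. One might expect that a longer well-ordering would accommodate them all. The main theorem shows otherwise, and identifies the linear orders that do.

**(7) Theorem:** Suppose that **Sym** is a finite set of predicates, at least one of arity two or more. For every linear order $L$, the following are equivalent.

(a) Some ranking on $L$ learns every universal sentence.

(b) For every consistent $T$, some ranking on $L$ efficiently solves every solvable problem of form $(T,\{\theta_0\dots\theta_n\})$.

(c) The rationals can be embedded in $L$.

Indeed, if $\rho$ learns every universal sentence, there are data $\sigma_r$, for $r\in\mathbb Q$, such that $\rho(\sigma_r)<\rho(\sigma_{r'})<\infty$ whenever $r<r'$.

The substance of the theorem is the passage from (a) to (c). Here is the idea. Suppose that the scientist has become committed to a law, and consider a possible counterexample $c$. Nature can report selected facts about $c$ that leave the law standing. We arrange that, given the law, these facts single out any finite situation Nature likes, whereas given the counterexample they are no surprise. To keep his commitment, the scientist must rank the counterexample behind *every* such situation. This divides a range of ranks into a lower part and an upper part. A new law divides each part again, and so on without end.

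The passage from (c) to (b) holds for any vocabulary, and can be carried out by revision.

**(8) Proposition:** For every consistent $T$ there is a ranking on $\mathbb Q$ that efficiently solves every solvable problem of form $(T,\{\theta_0\dots\theta_n\})$. On data consistent with $T$, it agrees with some $\lambda\sigma.\,X\dotplus\sigma$ in which $\dotplus$ is definite and maxichoice, and $X$ is a consistent, deductively closed extension of $T$.

Scientists that handle all these problems together go back to [15], and the revision-based version is the subject of [14, Theorem (21)]. The efficient scientists of [14, Section 5] are tailored to one problem. The scientist in (8) depends only on $T$.

### 4.2. Monadic vocabularies

The need for density begins with the first binary relation.

**(9) Theorem:** Suppose that **Sym** is a finite set of unary predicates. Then for every consistent $T$, some ranking on a well-order solves every problem of form $(T,\{\theta_0\dots\theta_n\})$.

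With (7), this gives a dichotomy. For a finite set of predicates, some ordinal ranking learns every universal sentence if and only if all the predicates are unary.

### 4.3. Partial preferences

Perhaps the trouble comes from insisting that any two possibilities be comparable. Let $\prec$ be a strict partial order on a set $W$ of worlds. In the manner of [10], accept $\varphi$ on $\sigma$ if some member of $W$ satisfies $\sigma$ and all the $\prec$-minimal such members satisfy $\varphi$.

**(10) Theorem:** Suppose that **Sym** is as in (7). If $\prec$ is well founded, this rule fails to learn some universal sentence.

## 5. Probability

### 5.1. Real values

A *probability* is a map $\mu$ from formulas to the nonnegative part of an ordered field that gives valid formulas the value 1 and is additive on incompatible pairs. Countable additivity is not required. It accepts $\varphi$ on $\sigma$ if $\mu(\sigma\wedge\varphi)>\mu(\sigma\wedge\neg\varphi)$, that is, if $\mu(\varphi\mid\sigma)$ is defined and exceeds $1/2$.

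Juhl [8, 9] proves that every solvable problem of a certain broad type is solved by a Bayesian with a suitable prior. There is no such theorem for real-valued conditioning on the content of the data in the present paradigm. As in [14], let **two** say that there are exactly two individuals. The problem $(\emptyset,\{\mathbf{two},\neg\mathbf{two}\})$ is solved by counting the individuals known to be distinct.

**(11) Theorem:** Let **Sym** be arbitrary, and let $\mu$ be a real-valued probability. Either some data have probability 0, or every two-element structure has an environment $e$ with $\liminf_k\mu(\mathbf{two}\mid e[k])=0$. In neither case does $\mu$ learn both **two** and $\neg$**two**.

### 5.2. Infinitesimal values

Write $a\ll b$ if $na<b$ for every natural number $n$.

**(12) Theorem:** Suppose that **Sym** is as in (7). Some probability with values in an ordered field learns every universal sentence. For every such probability $\mu$ there are data $\sigma_r$, for $r\in\mathbb Q$, such that $0<\mu(\sigma_{r'})\ll\mu(\sigma_r)$ whenever $r<r'$.

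For these vocabularies, the theorem also excludes lexicographic systems [5] of any ordinal length. Such a system is a well-ordered sequence of real-valued probabilities, and the scientist conditions the first one that gives the data positive probability. In a field of formal power series, weight each member infinitesimally relative to its predecessors. The normalized sum accepts whatever the system accepts, and its orders of magnitude are well ordered.

## 6. Remarks on scope

The lower bounds use Nature's freedom to order the data, and they concern scientists whose beliefs depend only on what the data say. Nothing is claimed about a fixed order of presentation, about success with probability one, or about scientists who draw conclusions from the order itself. No assumption of computability is made, so the failures cannot be blamed on limited powers of calculation.

We also do not claim that every definite scientist of [14] is a ranking. The order used in definite revision compares theories that contain the data as members, so it can be sensitive to their wording. Finally, the dichotomy of Section 4.2 is proved only for finite relational vocabularies. We do not know where the line falls in the presence of function symbols.

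## 7. Proofs

### 7.1. Three lemmas

A *stage* for a structure $\mathcal S$ is a pair $(g,\sigma)$. Here $g$ is a finite partial assignment into $\mathcal S$, and $\sigma$ is a finite set of basic formulas that have their variables in $\mathrm{dom}(g)$ and are true under $g$. One stage *extends* another if it includes it in both coordinates. Part (b) below is the locking argument of [4], in the first-order form of [12].

**(13) Lemma:** Let $(g,\sigma)$ be a stage for $\mathcal S$.

(a) Suppose that every extension of $(g,\sigma)$ has an extension whose second coordinate has a certain property. Then some environment for $\mathcal S$ has infinitely many initial segments with that property.

(b) If $Acc$ learns $\theta$ and $\mathcal S\models\theta$, then some extension of $(g,\sigma)$ *locks* $\theta$. This means that $\theta\in Acc(\sigma')$ for each of its extensions $(g',\sigma')$, itself included.

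*Proof:* For (a), build an increasing chain of stages. At step $n$, first extend to obtain the property. Then put $v_n$ into the domain and the $n$th element of $\mathcal S$, if there is one, into the range. Add those of the first $n$ basic formulas whose variables are assigned and which are true. The assignments converge to a world $w$, and the second coordinates exhaust $D(w)$. Listing them one after another gives the environment. If (b) failed, we could apply (a) to the property that $\theta$ is not accepted. ∎

**(14) Lemma:** Let $\Psi$ solve $\mathbf P$. Suppose that each initial segment $\sigma$ of an environment for $\mathbf P$ begins some environment for $\mathbf P$ in which $\Psi$ is correct from $\sigma$ on. Then $\Psi$ is efficient.

*Proof:* Suppose that $\Phi$ succeeds earlier than $\Psi$ in an environment for $P$. Let $\sigma$ be its last initial segment at which $\Psi$ is not correct. Then $\emptyset\ne\Phi(\sigma)\subseteq P$. The environment supplied by the hypothesis must be for some $P'\ne P$. There $\Phi$ is wrong at $\sigma$, and so succeeds later than $\Psi$. ∎

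**(15) Lemma:**

(a) In (4), the presence of $Inn(X,\sigma)$ has no effect on which items are added.

(b) If $\Gamma$ is complete and $\sigma\not\subseteq\Gamma$, then $\sigma\cup(\Gamma\cap Cn(Z))$ is equivalent to $\sigma\cup Z$, for every set $Z$ of formulas.

*Proof:* Part (a) follows from the definition of $Inn$ by induction and compactness. For (b), if $\varphi\in Z$ then $\bigwedge\sigma\to\varphi$ belongs to $\Gamma\cap Cn(Z)$. ∎

### 7.2. Proof of Proposition (5)

Let $u_0,u_1,\dots$ list the universal formulas that, together with $T$, imply one of the $\theta_i$. By (1), and because assignments in worlds are onto, every world for $T$ satisfies some $u_m$. Let $\rho(\varphi)$ be the least $m$ such that $T\cup\{u_m,\varphi\}$ is consistent, or $\infty$ if there is none. Then $Bel_\rho(\sigma)=Cn(T\cup\{u_m\}\cup\sigma)$ when $\rho(\sigma)=m$.

A universal formula false in a world is contradicted by finitely many of its data. So in an environment for a model of $T$, the rank of the data converges to the least $m$ for which $u_m$ is true. From then on the conjecture is correct. ∎

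### 7.3. Proof of Theorem (6)

*The revision function.* Fix an injection $c:\omega^2\to\omega$, and let $\varphi^\alpha$ be $\varphi\wedge(v_{c(\alpha)}=v_{c(\alpha)})$. For $0<\alpha<\omega^2$ and distinct complete sets $\Gamma,\Delta$, put
$$S(\alpha,\Gamma,\Delta)=\{\varphi^\alpha\mid\varphi\in\Gamma\cap\Delta\}.$$
Well-order these sets so that $\alpha$ never decreases, and follow them by all singletons. Let $\dotplus$ be given by (4).

*A list of worlds.* Let the revision-based scientist $\Psi$ solve $\mathbf P\ne\emptyset$. Call a world $w$ *good for* $P$ if $MOD(Th(w))\subseteq P$.

Any data $\tau$ true in a world of $P\in\mathbf P$ are true in a world good for $P$. Indeed, late in an environment for $P$ that extends $\tau$, the scientist holds a theory $Y\supseteq\tau$ with $\emptyset\ne MOD(Y)\subseteq P$. Rename the variables outside $\tau$ injectively, so as to leave infinitely many variables unused. An assignment satisfying the renamed theory can be made onto, and the resulting world is good for $P$.

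Fix an enumeration of the atomic formulas, and let $e_w$ be the environment for $w$ that decides them in this order. For $P\in\mathbf P$ and $n\in\omega$, let $K(P,n)$ be the class of worlds $w$ of $P$ such that $\Psi$ is correct in $e_w$ from $n$ on. Each member of $\mathbf P$ is conjectured on some data, so $\mathbf P$ is countable. List the nonempty classes as $K_i=K(P_i,n_i)$, for $i\in\omega$.

For each $i$, and each $\tau$ that is an initial segment of $e_w$ for some $w\in K_i$, choose a world $w_{i,\tau}$ that is good for $P_i$ and satisfies $\tau$. Arrange these worlds in a list $(w_\alpha)_{\alpha<\omega^2}$ in which $i$ never decreases.

Let $e$ be any environment for a world $w$ of $P$. We claim that for large $k$ the first listed world satisfying $e[k]$ is good for $P$. Choose $i$ with $w\in K_i$, so that $P_i=P$. Each $e[k]$ is included in some $e_w[m]$, and hence is satisfied by some $w_{i,\tau}$. It remains to eliminate the worlds $w_{j,\tau}$ with $j<i$ and $P_j\ne P$.

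Fix such a $j$, and take $m\ge n_j$ at which $\Psi$ is correct in $e_w$. Then $e_w[m]$ begins $e_{w'}$ for no $w'\in K_j$. So it refutes every $w_{j,\tau}$ with $\tau$ of length at least $m$. Only finitely many $w_{j,\tau}$ are left. None has the same basic formulas as $w$, since $\mathbf P$ is solvable. So $e$ eventually refutes these as well, and the claim follows.

*The starting theory.* Put $\Gamma_\alpha=Th(w_\alpha)$ and
$$X=\{\varphi^0\mid\varphi\in\Gamma_0\}\ \cup\bigcup_{\Gamma_\alpha\ne\Gamma_0}S(\alpha,\Gamma_0,\Gamma_\alpha).$$
This set is equivalent to $\Gamma_0$, and so is consistent. Let $w_\beta$ be the first listed world satisfying $\sigma$. We show that $X\dotplus\sigma$ is equivalent to $\Gamma_\beta$.

If $\beta=0$, then $X\dotplus\sigma=X\cup\sigma$ and we are done. Suppose that $\beta>0$. A complete set that includes $\Gamma\cap\Delta$ is either $\Gamma$ or $\Delta$. Hence the only items $S(\alpha,\Gamma,\Delta)$ included in $X\cup\sigma$ are those displayed in the definition of $X$. By (15), those with $\alpha<\beta$ are rejected, and $S(\beta,\Gamma_0,\Gamma_\beta)$ is added. So $X\dotplus\sigma$ is consistent and implies the complete set $\Gamma_\beta$.

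By the claim, $\lambda\sigma.\,X\dotplus\sigma$ solves $\mathbf P$. If $\sigma$ is continued to an environment for $w_\beta$, the conjecture is correct and never changes. Lemma (14) gives efficiency. ∎

### 7.4. Proof of Proposition (8)

Let $u_0,u_1,\dots$ now list all universal formulas. Let $\exists y_j\psi_j$, for $j\in\omega$, list the formulas that begin with an existential quantifier, each infinitely often. Choose distinct variables $x_j$ such that $x_j$ does not occur in $u_i$ or $\exists y_i\psi_i$ for $i\le j$. Define sets of Henkin axioms by
$$H_m=\{\exists y_j\psi_j\to\psi_j(x_j/y_j)\mid j\ge m\}.$$
By Henkin's construction, a complete set that includes some $H_m$ is $Th(w)$ for a world $w$. Consider the priority list
$$H_0,\ \{u_0\},\ H_1,\ \{u_1\},\ \dots$$
followed by all singletons. Given a consistent set $Z$, form the complete set $G(Z)$ by adding to $Z$, in turn, each item that is consistent with what has been gathered.

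Order the complete sets as follows: at the first item included in just one of two sets, prefer that one. Then $G(Z)$ is the least complete set including $Z$. Put $\rho(\varphi)=G(T\cup\{\varphi\})$ if $T\cup\{\varphi\}$ is consistent, and $\rho(\varphi)=\infty$ otherwise. This is a ranking, and $Bel_\rho(\sigma)=G(T\cup\sigma)$ for $\sigma$ consistent with $T$. Its range is countable, so it may be taken to be a ranking on $\mathbb Q$.

*Success.* Let $e$ be an environment for a world $w$ that satisfies $T$ and $\theta_i$. If $u_j$ is consistent with $D(w)$, it is true in $w$. The same holds of $H_m$, because a complete extension of $H_m\cup D(w)$ is the theory of a world isomorphic to $w$.

Fix $N$. By compactness, for large $k$ the data $e[k]$ contradict each of the first $N$ items that is false in $w$. The true ones are jointly consistent with $T\cup e[k]$, so they are all added. Thus every universal formula true in $w$ is accepted from some point on. If the problem is solvable, then by (1) one of these formulas implies $\theta_i$ in $T$. So $\rho$ solves it.

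*Efficiency.* Let $\sigma$ be consistent with $T$, and choose $m$ such that no $x_j$ with $j\ge m$ occurs in $\sigma$. Suppose that none of $H_0,\dots,H_{m-1}$ is added in forming $G(T\cup\sigma)$. Then no such $x_j$ is free in the set gathered before $H_m$. The axioms of $H_m$ can be added one by one, each with a fresh witness, so $H_m$ is added.

In every case, then, $G(T\cup\sigma)=Th(w)$ for some world $w$. Continue $\sigma$ to an environment for $w$. The least complete set including $T$ and the data remains $Th(w)$, so Lemma (14) applies.

*Revision.* Let $X=G(T)$. Form a new list that begins with $X\cap Cn(T)$, continues with $X\cap Cn(S)$ for each item $S$ of the old list, and ends with all singletons. Let $\dotplus$ be given by (4), and let $\sigma$ be consistent with $T$. If $\sigma\subseteq X$, then $X\dotplus\sigma=X=G(T\cup\sigma)$. Otherwise, by (15), the new list makes the same decisions as the old one, and $X\dotplus\sigma$ is equivalent to $G(T\cup\sigma)$. ∎

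### 7.5. Proof of Theorem (7)

Proposition (8) shows that (c) implies (b). Taking $T=\emptyset$ shows that (b) implies (a), since the question whether a universal sentence holds is solvable. It remains to prove the last assertion of the theorem, which gives (c) from (a).

#### 7.5.1. A structure

We define a directed graph $\mathcal M$. Its vertices are the positive integers and seven *markers* $p_0,\dots,p_6$, whose indices are read modulo 7. The integers are divided into *blocks* $B_n=\{3n+1,3n+2,3n+3\}$, for $n\ge0$. The *color* of an integer is its residue modulo 6, so adjacent blocks share no color. Put $t_k=6k+3$ and $s_k=6k+6$. Thus $t_k\in B_{2k}$ and $s_k\in B_{2k+1}$.

Each vertex $b$ has a *label* $J(b)\subseteq\{0,\dots,6\}$:
$$J(p_i)=\{i+1,i+2\}\ (\mathrm{mod}\ 7),\qquad J(a)=\{a,6\}\ \text{ for }a\le3,\qquad J(a)=\{a\bmod6\}\ \text{ for }a>3.$$
A two-element label belongs to only one vertex. The edges are as follows.

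**(16)**

(a) $p_j\to b$ iff $j\notin J(b)$.

(b) The *positive pointer* $3n+1$ has edges to exactly the members of $B_{n+1}$.

(c) The *negative pointer* $3n+2$ has edges to all vertices except itself and the members of $B_{n+1}$.

(d) $t_k$ has edges to exactly the markers and $s_k$.

(e) The *sink* $s_k$ has no outgoing edges.

Choose $Q\in\mathbf{Sym}$ of arity at least two, and write $Rxy$ for the atomic formula $Qxy\dots y$. Make $\mathcal M$ a **Sym**-structure by letting $Q$ hold of $(a,b,\dots)$ iff $a\to b$, and letting the other predicates be empty.

Let $\pi(v_0,\dots,v_7)$ be the set of all basic formulas true of $(p_0,\dots,p_6,1)$.

**(17) Lemma:** No other tuple satisfies $\pi$ in $\mathcal M$.

*Proof:* Let $(b_0,\dots,b_7)$ satisfy $\pi$. The markers are the only vertices with loops, so $p_j\mapsto b_j$ is an automorphism of the graph on the markers. Two markers lack an edge to $p_i$, namely $p_{i+1}$ and $p_{i+2}$. Of these two, only $p_{i+1}$ receives no edge from the other. So the automorphism respects the cyclic successor, and $b_j=p_{j+r}$ for a fixed $r$.

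Then $b_7$ is an integer with label $\{1+r,6+r\}$. The members of this label are at cyclic distance 2, whereas those of $\{2,6\}$ and $\{3,6\}$ are at distance 3. So $b_7=1$. Comparing the sums of $\{1+r,6+r\}$ and $\{1,6\}$ modulo 7 gives $r=0$. ∎

#### 7.5.2. The laws

Let $\Theta$ be a universal sentence saying that $Qxy\bar z$ is equivalent to $Rxy$, that the other predicates are empty, and that every substructure with at most twelve elements embeds in $\mathcal M$. Such a sentence exists because **Sym** is finite. It holds in every substructure of $\mathcal M$.

Let $\mathcal U\models\Theta$, and fix a tuple in $\mathcal U$ that satisfies $\pi$. Call its first seven members $p_0,\dots,p_6$. A *chart* is an embedding into $\mathcal M$ of a substructure consisting of this tuple and at most four more elements. Any four elements lie in the domain of a chart. By (17), every chart sends $p_j$ to $p_j$.

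Let $x$ be an element of $\mathcal U$ without a loop. As a chart shows, there is exactly one $j<6$ with $\neg Rp_jx$. Call it the *color* of $x$. For distinct elements $z,x$ without loops, write $z\triangleright x$ if either $z$ has color 1 or 4 and $Rzx$, or $z$ has color 2 or 5 and $\neg Rzx$.

Charts preserve colors, and they preserve and reflect $\triangleright$. In $\mathcal M$, we have $z\triangleright x$ iff $z$ is a pointer and $x$ lies in the next block. Define
$$\Lambda_0=\{x\mid\neg Rxx\wedge\neg Rp_6x\},\qquad \Lambda_{n+1}=\{x\mid z\triangleright x\text{ for some }z\in\Lambda_n\}.$$
Call such a $z$ a *predecessor* of $x\in\Lambda_{n+1}$. We say that $x$ *represents* the integer $a\in B_n$ if $x\in\Lambda_n$ and $x$ has the color of $a$. The element $p_j$ represents the marker $p_j$.

**(18) Lemma:** If $x,x'$ represent $a,a'$, then $x=x'$ iff $a=a'$, and $Rxx'$ iff $a\to a'$. Consequently, representatives satisfy the same basic formulas as the vertices they represent.

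*Proof:* We proceed in three steps.

(i) Let $x\in\Lambda_n$. Let $f$ be a chart defined on $x$, on an element $x'$, and, if $n>0$, on a predecessor $z\in\Lambda_{n-1}$ of $x$. We claim that $x'\in\Lambda_n$ iff $f(x')$ lies in the block of $f(x)$.

This is clear for $n=0$. For $n>0$, the right side says that $z\triangleright x'$, which implies the left side. Conversely, let $x'\in\Lambda_n$ have predecessor $z'$. Take a chart on $z,z',x'$ and, if $n>1$, a predecessor of $z$. By induction it sends $z$ and $z'$ to one block, and so it sends $x'$ to the next. Hence $z\triangleright x'$.

(ii) The sets $\Lambda_n$ are disjoint. Otherwise take $x\in\Lambda_n\cap\Lambda_{n'}$ with $n<n'$ and $n$ least. Let $z'\in\Lambda_{n'-1}$ satisfy $z'\triangleright x$. A chart on $z',x$ shows that $n>0$, so there is $z\in\Lambda_{n-1}$ with $z\triangleright x$. Take a chart on $x,z,z'$ and, if $n>1$, a predecessor of $z$. It sends $z$ and $z'$ to one block. By (i), $z'\in\Lambda_{n-1}$, contrary to the choice of $n$.

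(iii) Let $x\in\Lambda_n$ and $x'\in\Lambda_{n'}$. Take a chart $f$ on $x,x'$ and a predecessor of each, where these exist. By (i) and (ii), $f(x)$ and $f(x')$ share a block iff $n=n'$.

Moreover, $f(x')$ lies in the block after that of $f(x)$ iff $n'=n+1$. For if $n'=0$ both sides fail, and otherwise we apply (i) and (ii) to $x$ and the predecessor of $x'$.

By (16), identity and edges between two integers depend only on their colors and on whether the second lies in the same block as the first, in the next block, or in neither. This proves the lemma for two integers. The relations between a marker and an integer depend only on the color of the integer and on whether it lies in $B_0$, and a chart preserves both. The case of two markers is settled by $\pi$. The remaining basic formulas are reduced to these by $\Theta$. ∎

For each $k$, let $\Theta_k$ be the conjunction of $\Theta$ with the following statement:

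> Whenever a tuple satisfies $\pi$, and $x$ represents $t_k$ relative to that tuple, every $y$ with $Rxy$ is among the first seven members of the tuple.

Representing $t_k$ is an existential condition, so $\Theta_k$ is universal. In a substructure of $\mathcal M$, only $t_k$ can represent $t_k$. So by (16)d, $\Theta_k$ holds in every substructure of $\mathcal M$ that omits $s_k$.

#### 7.5.3. Splitting

**(19) Definition:** A *condition* is a triple $(F,g,\sigma)$ such that $F$ is a finite set of sinks, $(g,\sigma)$ is a stage for $\mathcal M\setminus F$, and $\pi\subseteq\sigma$. One condition *extends* another if it includes it in all three coordinates. We write $\ell(g)$ for the sum, over the variables $x$ that $g$ sends to integers, of the index $n$ with $g(x)\in B_n$.

By (17), the assignment of a condition sends $v_j$ to $p_j$ for $j\le6$. The next lemma is the heart of the matter. It assumes nothing about $Acc$ except success.

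**(20) Lemma:** Let $Acc$ learn every universal sentence. For every condition $q$ there are a number $k$ and extensions $q^-,q^+$ of $q$ with the following property. Let $(F',g',\tau)$ extend $q^-$, and let $(F'',g'',\tau')$ extend $q^+$. Then $\Theta\in Acc(\tau')$. Moreover, there are $2^{\ell(g')}$ formulas $\varepsilon$ whose disjunction is valid, and for each of them there are data $\eta$ such that:

(a) $\Theta_k\in Acc(\eta)$;

(b) $\eta\wedge\Theta_k\models\tau$;

(c) $\tau'\wedge\Theta\wedge\varepsilon\models\eta\wedge\neg\Theta_k$.

*Proof:* Let $q=(F,g,\sigma)$. Choose $k$ with $s_k$ outside $F$ and outside the range of $g$, and put $F_0=F\cup\{s_k\}$. By (13)b, some stage $(g_0,\sigma_0)$ for $\mathcal M\setminus F_0$ extends $(g,\sigma)$ and locks $\Theta_k$.

An extension of a locking stage is still locking. So we may suppose that $g_0(t)=t_k$ for some variable $t$, that the range of $g_0$ contains the positive pointers below $t_k$, and that $\sigma_0$ contains all basic formulas true under $g_0$. Then $\sigma_0$ implies that $t$ represents $t_k$.

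Take distinct variables $c_0,\dots,c_6$ outside $\mathrm{dom}(g_0)$. The two extensions differ in what these variables denote.

- Let $g^-$ extend $g_0$ by $c_j\mapsto p_j$ for each $j$. Put $q^-=(F_0,g^-,\sigma_0)$.
- Let $g^+$ extend $g_0$ by $c_j\mapsto s_k$ for each $j$, and let $\sigma^+$ consist of all basic formulas true under $g^+$. By (13)b, some stage for $\mathcal M\setminus F$ extends $(g^+,\sigma^+)$ and locks $\Theta$. Let $q^+$ consist of $F$ and this stage.

Now let extensions of $q^-$ and $q^+$ be given as in the statement. Since $q^+$ locks $\Theta$, we have $\Theta\in Acc(\tau')$.

For each $x\in\mathrm{dom}(g')$ with $g'(x)\in B_n$ and $n>0$, take variables $z_{x,0},\dots,z_{x,n-1}$, and let $z_{x,n}$ be $x$. The new variables are to be distinct and outside $\mathrm{dom}(g')$. There are $\ell(g')$ atomic formulas $Rz_{x,i}z_{x,i+1}$. Let $\varepsilon$ range over the conjunctions that affirm or deny each of them.

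Fix $\varepsilon$. Extend $g'$ to $g^*$ by sending each new variable $z_{x,i}$ to the positive pointer of $B_i$ if $\varepsilon$ affirms $Rz_{x,i}z_{x,i+1}$, and to the negative pointer of $B_i$ otherwise. Since $g^*(z_{x,i+1})\in B_{i+1}$, the formula $\varepsilon$ is true under $g^*$. Put
$$\eta=\sigma_0\ \cup\ \varepsilon\ \cup\ \{Rtc_j\mid j\le6\}\ \cup\ \{\neg Rc_jy\mid y\in\mathrm{dom}(g^*),\ j\in J(g^*(y))\}.$$

*Proof of (a).* Since $g^*(c_j)=p_j$, the set $\eta$ is true under $g^*$. So $(g^*,\eta)$ is a stage for $\mathcal M\setminus F_0$. It extends $(g_0,\sigma_0)$, which locks $\Theta_k$.

*Proof of (b).* Take a model of $\eta\wedge\Theta_k$, and identify variables with their values. The tuple $v_0,\dots,v_7$ satisfies $\pi$. By $\Theta_k$ and $Rtc_j$, the element $c_j$ is some $p_i$. Now $\eta$ says that $c_j$ has no edge to $p_{j-1}$ or $p_{j-2}$. Hence $i\in J(p_{j-1})\cap J(p_{j-2})=\{j\}$, and $c_j=p_j$.

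It follows that a chart sends each $y\in\mathrm{dom}(g^*)$ to a vertex whose label includes $J(g^*(y))$. We show that $y$ represents $g^*(y)$. If $g^*(y)$ is a marker or lies in $B_0$, its label has two elements. The chart must then send $y$ to $g^*(y)$, and the claim follows.

For the other variables, argue along $z_{x,0},\dots,z_{x,n}$. Suppose that $z_{x,i}$ represents the pointer $g^*(z_{x,i})$, and take a chart $f$ on $z_{x,i}$ and $z_{x,i+1}$. By $\varepsilon$ and (16)b,c, the vertex $f(z_{x,i+1})$ either lies in the block after that of $f(z_{x,i})$ or equals $f(z_{x,i})$. In both cases it is an integer, so its label shows that it has the color of $g^*(z_{x,i+1})$. Adjacent blocks share no color, so the second case is impossible. Thus $z_{x,i}\triangleright z_{x,i+1}$, and $z_{x,i+1}$ represents $g^*(z_{x,i+1})$.

Since $\tau$ is true under $g^*$, Lemma (18) shows that it holds in the model.

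*Proof of (c).* Take a model of $\tau'\wedge\Theta\wedge\varepsilon$. The set $\tau'$ includes $\sigma^+$, and hence includes $\sigma_0$ and the formulas $Rtc_j$. It also says that $c_j$ has no loop and has color 0. So every chart defined on $c_j$ sends it to a sink, and $\neg Rc_jy$ holds for *every* element $y$. Thus $\eta$ holds. Finally, $t$ represents $t_k$ and has an edge to $c_0$, which is not a marker. So $\Theta_k$ fails. ∎

#### 7.5.4. The copy of the rationals

Given a rule that learns every universal sentence, define conditions $q_s$ for finite binary strings $s$. Start from any condition, and put $q_{s0}=q_s^-$ and $q_{s1}=q_s^+$. Let $\tau_s$ be the third coordinate of $q_s$.

Let $E$ be the set of strings $u01$ in which $u$ is a possibly empty concatenation of copies of $00$ and $11$. No member of $E$ is a proper initial segment of another. In the lexicographic order, $E$ is dense and has no endpoints, so it is isomorphic to $\mathbb Q$. If $s$ precedes $s'$ in $E$, and $r$ is their longest common initial segment, then $q_s$ extends $q_r^-$ and $q_{s'}$ extends $q_r^+$.

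Now let the rule be $Bel_\rho$. It suffices to show that $\rho(\tau)<\rho(\tau')<\infty$ whenever $\tau,\tau'$ are as in (20). Since $\Theta\in Bel_\rho(\tau')$, we have $\rho(\tau'\wedge\Theta)=\rho(\tau')<\infty$. By (3)b, some $\varepsilon$ satisfies $\rho(\tau'\wedge\Theta\wedge\varepsilon)=\rho(\tau')$. For the corresponding $\eta$, parts (b), (a) and (c) of (20) give in turn
$$\rho(\tau)\ \le\ \rho(\eta\wedge\Theta_k)\ <\ \rho(\eta\wedge\neg\Theta_k)\ \le\ \rho(\tau'\wedge\Theta\wedge\varepsilon)\ =\ \rho(\tau').$$
So the data $\tau_s$, for $s\in E$, are as required. ∎

### 7.6. Proof of Theorem (9)

The predicates divide each structure into a fixed finite number of *cells*, some perhaps empty. The *profile* of a structure lists the sizes of its cells in nondecreasing order. Profiles are tuples of a fixed length over $\omega+1$, so they are well ordered lexicographically. Let $\rho(\varphi)$ be the least profile of a model of $T$ in which $\varphi$ is satisfiable, or $\infty$ if there is none.

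Let $e$ be an environment for $\mathcal S\models T$, and let the sentence $\theta$ hold in $\mathcal S$. Let $I$ be the set of cells that are finite in $\mathcal S$, with sizes $n_i$ for $i\in I$. Choose $K$ greater than every $n_i$ and greater than the quantifier rank of $\theta$. By the usual back-and-forth argument, $\theta$ holds in every structure whose cells in $I$ have sizes $n_i$ and whose other cells have size at least $K$.

For large $k$, the data $e[k]$ exhibit $n_i$ elements in each cell $i\in I$, and $K$ elements in each other cell. Let $\mathcal U$ be a structure in which $e[k]$ is satisfiable and whose profile is at most that of $\mathcal S$. Each of the first $|I|$ entries of its profile is at least the corresponding entry for $\mathcal S$. Hence these entries are equal. They are less than $K$, so they are the sizes of the cells in $I$. These cells therefore have the same total size as in $\mathcal S$, and each has size exactly $n_i$. Thus $\mathcal U\models\theta$.

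So $\rho(e[k]\wedge\neg\theta)$ exceeds the profile of $\mathcal S$, while $\rho(e[k])$ does not. Hence $Bel_\rho(e[k])$ is consistent and contains $\theta$. It also includes $T$, by the definition of $\rho$. ∎

### 7.7. Proof of Theorem (10)

Suppose that the rule learns every universal sentence, and let $\tau,\tau'$ be as in (20). If $w\in W$ satisfies $\tau'\wedge\Theta$, it satisfies some $\varepsilon$, and hence the corresponding $\eta\wedge\neg\Theta_k$. Since $\Theta_k$ is accepted on $\eta$, the world $w$ is not minimal among the members of $W$ that satisfy $\eta$. By well-foundedness and transitivity, there is a minimal one $w'\prec w$. It satisfies $\eta\wedge\Theta_k$, and therefore $\tau\wedge\Theta$.

Now use the data $\tau_s$ of Section 7.5.4. Since $\Theta$ is accepted on $\tau_1$, some member of $W$ satisfies $\tau_1\wedge\Theta$. By the preceding paragraph, below each member satisfying $\tau_{0^n1}\wedge\Theta$ there is one satisfying $\tau_{0^{n+1}1}\wedge\Theta$. This gives an infinite descending sequence, a contradiction. ∎

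### 7.8. Proof of Theorem (11)

If some data have probability 0, then in an environment that extends them nothing is accepted from that point on. So assume that all data have positive probability, and let $\mathcal S$ have two elements.

Let $(g,\sigma)$ be a stage for $\mathcal S$ in which $\sigma$ contains $v_0\ne v_1$. We show that it has extensions on which the conditional probability of **two** is arbitrarily small. The construction in (13)a, with the bound $1/(n+1)$ at step $n$, then finishes the proof.

Take new variables $a_i,b_i$ for $i=1,2,3$. Extend $g$ by $a_i\mapsto g(v_0)$ and $b_i\mapsto g(v_1)$, and put
$$\sigma_0=\sigma\cup\{a_i\ne v_1,\ b_i\ne v_0\mid i=1,2,3\}.$$
Let $\chi$ be the conjunction of $\sigma_0$, the identities $a_i=b_i$, and the inequalities saying that $a_1,a_2,a_3$ are distinct. It is satisfiable in an extension of $\mathcal S$ by three elements, so $\mu(\chi)>0$.

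Given a stage with second coordinate $\sigma_n\supseteq\sigma_0$, take a new variable $x$. Under $\chi$ the three formulas $x=a_i$ are incompatible. So for some $i$,
$$\mu(\chi\wedge\sigma_n\wedge x\ne a_i)\ \ge\ \tfrac23\,\mu(\chi\wedge\sigma_n).$$
Under $\chi$, the formulas $x\ne a_i$ and $x\ne b_i$ are equivalent. Under $\mathbf{two}\wedge\sigma_0$ they are incompatible, since there $a_i=v_0$ and $b_i=v_1$. Form $\sigma_{n+1}$ by adding whichever of them retains at most half of $\mu(\mathbf{two}\wedge\sigma_n)$, and give $x$ a value in $\mathcal S$ that makes it true.

By induction, $\mu(\mathbf{two}\wedge\sigma_n)\le2^{-n}$ and $\mu(\sigma_n)\ge\mu(\chi\wedge\sigma_n)\ge(2/3)^n\mu(\chi)$. So $\mu(\mathbf{two}\mid\sigma_n)\le(3/4)^n/\mu(\chi)$, which tends to 0. ∎

### 7.9. Proof of Theorem (12)

*Existence.* Use Section 7.4 with $T=\emptyset$, and enumerate without repetition the complete sets $G(\sigma)$. For $m\ge3$, arrange the first $m$ of them in order of preference, and give them weights proportional to $1,m^{-1},m^{-2},\dots$. This defines a real-valued probability $\mu_m$. For fixed $\sigma$ and large $m$, the set $G(\sigma)$ carries more than half of $\mu_m(\sigma)$. So a nonprincipal ultraproduct of the $\mu_m$ accepts exactly $G(\sigma)$ on $\sigma$, and it learns every universal sentence.

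*Necessity.* Let $\mu$ learn every universal sentence. As in Section 7.5.4, it suffices to show that $0<\mu(\tau')\ll\mu(\tau)$ whenever $(F',g',\tau)$ and $\tau'$ are as in (20). Put $\ell=\ell(g')$.

Fix $n$, and take variables $y_1,\dots,y_n$ outside $\mathrm{dom}(g')$. For $b\in\{0,1\}^n$, extend $g'$ by $y_i\mapsto p_{b_i}$, and put $\tau^b=\tau\cup\{y_i=v_{b_i}\mid1\le i\le n\}$. The resulting conditions extend $q^-$ and have the same value of $\ell$. The $\tau^b$ are pairwise incompatible, so $\mu(\tau^b)\le2^{-n}\mu(\tau)$ for some $b$.

Apply (20) to this $\tau^b$ and to $\tau'$. Choose $\varepsilon$ with $\mu(\tau'\wedge\Theta\wedge\varepsilon)\ge2^{-\ell}\mu(\tau'\wedge\Theta)$, and take the corresponding $\eta$. Since $\Theta$ is accepted on $\tau'$ and $\Theta_k$ on $\eta$,
$$0<\mu(\tau')<2\mu(\tau'\wedge\Theta)\le2^{\ell+1}\mu(\eta\wedge\neg\Theta_k)<2^{\ell+1}\mu(\eta\wedge\Theta_k)\le2^{\ell+1}\mu(\tau^b)\le2^{\ell+1-n}\mu(\tau).$$
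As $n$ is arbitrary, $\mu(\tau')\ll\mu(\tau)$. ∎
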